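\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}(\varphi)}
\newcommand{\prox}{\mathrm{prox}_{\gamma\varphi}}
\newcommand{\Fnor}{\mathrm{F}^{\gamma}_{\mathrm{nor}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\alg}{FedDyad}

\title{Achieving Optimal Communication Complexity\\ for Composite Federated Learning}
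\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to universal constants, how many communication rounds are needed to find an $\eps$-stationary point in nonconvex composite federated learning. Suppose that $S$ of $n$ clients take part in each round and that each draws $Q$ stochastic gradients of variance $\sigma^2$. For $L$-smooth losses with second-order heterogeneity $\delta$ and initial gap $\Delta$, the number is
\[
\Theta\left(\frac nS+\Big(1+\frac{\sqrt n}{S}\Big)\frac{\delta\Delta}{\eps^2}
+\frac{L\Delta}{\eps^2}\min\Big\{1,\frac{\eps^2+\sigma^2}{Q\eps^2}\Big\}
+\frac{L\Delta\sigma^2}{SQ\eps^4}\right).
\]
The value $\delta=2L$ is always valid, so arbitrary heterogeneity is covered. The upper bound is attained by \alg, a method based on dyadic gradient tracking, and does not require the regularizer to be weakly convex. It improves the guarantee of Huang, Pu, and Johansson for FedNMap. Even without a regularizer, it lowers the factor $n^{2/3}$ in the guarantee for SCAFFOLD-M to $\sqrt n$ while keeping linear speedup. The lower bound holds for all randomized algorithms. Restarting gives an improved upper bound under the Polyak--{\L}ojasiewicz condition.
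\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data held by $n$ clients, and the main cost is the number of communication rounds. Constraints and structural requirements such as sparsity lead to the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^p}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Here $f_i$ is an $L$-smooth, possibly nonconvex loss, which client $i$ observes through stochastic gradients of variance at most $\sigma^2$. The regularizer $\varphi:\R^p\to(-\infty,\infty]$ is known to everyone and has a computable proximal operator. In one round, at most $S$ clients are active, and each computes at most $Q$ stochastic gradients.

\citet[Theorem~5]{huang2026} studied \eqref{eq:P} for $S=n$ and $\rho$-weakly convex $\varphi$. Their method, FedNMap, starts from $x_0=\prox(z_0)$ and finds an $\eps$-stationary point in
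\begin{equation}\label{eq:fednmap}
\cO\left(\frac{(L+\rho)\Delta\sigma^2}{nQ\eps^4}+\frac{(L+\rho)\Delta+G_0}{\eps^2}\right),
\qquad G_0:=\frac1n\sum_{i=1}^n\norm{\nabla f_i(x_0)}^2+L^2\norm{x_0-z_0}^2,
\end{equation}
rounds, where $\Delta$ is the initial objective gap. The first term has \emph{linear speedup} in $n$ and $Q$. Three issues remain. (i) The second term does not decrease with $Q$, even for identical clients. (ii) Every client has to be present in every round. (iii) No lower bound accompanies \eqref{eq:fednmap}. We therefore ask:
\begin{center}
\textit{How many rounds does problem~\eqref{eq:P} require, as a joint function of participation,\\ local computation, noise, and heterogeneity?}
\end{center}

We answer this question up to universal constants. The main obstacle for the upper bound is the interaction of client sampling with gradient noise. Recursive estimators built from gradient differences handle client sampling well. Under bounded variance alone, however, a stochastic gradient difference stays noisy no matter how close its two points are, and this noise accumulates along the recursion. We arrange the differences in a binary tree, with sample sizes that make both the errors and the costs summable over its levels. For the lower bound, we use a chain of hidden directions, each cut into pieces of which more than half must be collected before the chain advances.

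\subsection{Related Works}

Convex composite FL was studied by \citet{yuan2021}. For nonconvex losses, \citet{huang2026} proved \eqref{eq:fednmap}, and \citet{dai2026} treated partial participation with exact gradients and weakly convex $\varphi$. An important baseline is minibatch proximal SGD \citep{ghadimi2016}, which \citet{xu2019} analyzed for nonconvex regularizers. When $S=n$, distributing its minibatches over the clients already removes $\rho$ and $G_0$ from \eqref{eq:fednmap}. We do not claim that special case as new.

For $\varphi\equiv0$ and sampled clients, SCAFFOLD \citep{karimireddy2020} has linear speedup under arbitrary heterogeneity. The best guarantee we know under smoothness and bounded variance alone is that of SCAFFOLD-M \citep{cheng2024}, which contains the factor $n^{2/3}/S$. Its variance-reduced version attains $\sqrt n/S$, but assumes that every sampled loss is smooth.

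Second-order similarity makes local steps useful. \citet{murata2021} and \citet{patel2022} exploit it with smooth stochastic gradients, and \citet{jiang2024} with exact control variates. \citet{jiang2025} combine it with client selection, using full local gradients. For smooth nonconvex problems with full participation, \citet{tovmasyan2026} obtain the coefficient $L/Q+\delta$ for a variant of SCAFFOLD and extend the analysis to stochastic gradients. Their lower bounds concern the methods they analyze. Table~\ref{tab:comp} lists the most directly comparable guarantees.

Lower bounds are known in several special cases. \citet{carmon2020} and \citet{arjevani2023} treat one machine. \citet{woodworth2021} treats identical clients up to logarithmic factors. \citet{patel2022} prove the term $\delta\Delta/\eps^2$ for zero-respecting algorithms. \citet{peng2026} prove the factor $\sqrt n$ for finite sums of individually smooth functions, counting component queries rather than rounds with local computation. \citet{wang2026} studies capped participation for strongly convex problems and proves an $\Omega(n/S)$ bound there.

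\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}cccc@{}}
\toprule
Method & $\varphi$ & Restrictions & Communication Rounds\\
\midrule
\makecell{FedNMap\\ \citep{huang2026}} & WCVX & $S=n$ &
$\frac{(L+\rho)\Delta+G_0}{\eps^2}+\frac{(L+\rho)\Delta\sigma^2}{nQ\eps^4}$\\
\makecell{Minibatch Prox-SGD\\ \citep{xu2019}} & LSC & $S=n$ &
$\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{nQ\eps^4}$\\
\makecell{CE-LGD\\ \citep{patel2022}} & $0$ & $S=n$, $\sigma=0$ &
$\big(\delta+\frac LQ\big)\frac{\Delta}{\eps^2}$\\
\makecell{SCAFFOLD-M\\ \citep{cheng2024}} & $0$ & none &
$\big(1+\frac{n^{2/3}}S\big)\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{SQ\eps^4}$\\
\midrule
\textbf{\alg}, $\delta=2L$ & LSC & none &
$\big(1+\frac{\sqrt n}S\big)\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{SQ\eps^4}$\\
\textbf{\alg}, any $\delta$ & LSC & none & $\cT$ in \eqref{eq:T}, which is optimal\\
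\bottomrule
\end{tabular}
\caption{Rounds needed for an $\eps$-stationary point with nonconvex losses. Constants and the additive cost $n/S$ of one pass over the clients are omitted. WCVX means weakly convex. LSC means lower semicontinuous, with no convexity requirement.}
\label{tab:comp}
\end{table}

\subsection{Main Contribution}

Let $\delta\in[0,2L]$ be the heterogeneity constant in \eqref{eq:delta} below, and put
\begin{equation}\label{eq:T}
\cT:=\frac nS+\Big(1+\frac{\sqrt n}{S}\Big)\frac{\delta\Delta}{\eps^2}
+\frac{L\Delta}{\eps^2}\min\Big\{1,\frac{\eps^2+\sigma^2}{Q\eps^2}\Big\}
+\frac{L\Delta\sigma^2}{SQ\eps^4}.
\end{equation}
\begin{itemize}
\item \textit{A faster method under weaker assumptions.} \alg\ finds an $\eps$-stationary point in $\cO(\cT)$ rounds (Theorem~\ref{thm:ncvx}). It needs neither full participation nor weak convexity. To our knowledge, it is the first method to combine the factor $\sqrt n/S$ with linear speedup under bounded variance alone, even for $\varphi\equiv0$.
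\item \textit{A matching lower bound.} Every randomized algorithm needs $\Omega(\cT)$ rounds (Theorem~\ref{thm:lower}). The two bounds agree for all $n\ge2$, $S$, $Q$, $\sigma$, and $\delta$, with no logarithmic gap.
\item \textit{An improved bound under the Polyak--{\L}ojasiewicz (PL) condition.} With restarts, the leading term is $L\sigma^2/(SQ\mu^2\eps)$, and all other terms are logarithmic in $1/\eps$ (Theorem~\ref{thm:PL}).
\end{itemize}

\subsection{Notation and Assumptions}

Norms are Euclidean and $[n]:=\{1,\dots,n\}$. The symbols $\cO$, $\Omega$, and $\Theta$ hide universal constants only. We write $\partial$ for the Fr\'echet subdifferential, which is the usual subdifferential for weakly convex functions. Throughout, $1\le S\le n$ and $Q\ge1$.

\begin{assumption}\label{as:oracle}
An oracle call by client $i$ at $x\in\dom$ returns $g_i(x;\xi)$, where $\xi$ is a fresh independent sample. It satisfies $\E[g_i(x;\xi)]=\nabla f_i(x)$ and $\E\norm{g_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
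\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable on an open set containing the convex hull of $\dom$, and $\nabla f_i$ is $L$-Lipschitz on this hull. The value $\psi^*:=\inf\psi$ is finite, and the starting point satisfies $\psi(x_0)-\psi^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:phi}
The regularizer $\varphi$ is proper, lower semicontinuous, and bounded below.
\end{assumption}

Assumption~\ref{as:phi} allows the $\ell_0$ penalty and rank constraints, which are not weakly convex. Under it, $y\mapsto\varphi(y)+\norm{y-z}^2/(2\gamma)$ has a minimizer for every $\gamma>0$. We let $\prox(z)$ be a fixed measurable choice of minimizer.

Put $h_i:=f_i-f$, and let $\delta\in[0,2L]$ be any number such that
\begin{equation}\label{eq:delta}
\norm{\nabla h_i(x)-\nabla h_i(x')}\le\delta\norm{x-x'}\qquad\text{for all }i\in[n],\ x,x'\in\dom .
\end{equation}
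This adds no assumption, because Assumption~\ref{as:smooth} gives \eqref{eq:delta} with $\delta=2L$. It also places no bound on $\norm{\nabla f_i-\nabla f}$.

The next condition is used only in Theorem~\ref{thm:PL}. The requirement $\mu\le L$ can always be met by increasing $L$.

\begin{assumption}\label{as:PL}
For some $\mu\in(0,L]$, we have $2\mu(\psi(x)-\psi^*)\le\dist(0,\partial\psi(x))^2$ on $\dom$.
\end{assumption}

A random point $\hat x$ is \emph{$\eps$-stationary} if $\E[\dist(0,\partial\psi(\hat x))^2]\le\eps^2$. The following class of algorithms allows unlimited memory, computation, and message length.

\begin{definition}\label{def:alg}
A \emph{$T$-round algorithm} knows $\varphi$, $x_0$, and all parameters, and has a shared random seed. In each round it selects at most $S$ clients, using the seed and all oracle replies from earlier rounds. Each selected client makes at most $Q$ successive calls to its own oracle. The \emph{predecessors} of a call are all calls in earlier rounds and the same client's earlier calls in the current round. Whether and where a call is made is a measurable function of the seed and the replies to its predecessors. The output is a measurable function of the seed and all replies.

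We denote by $T^*$ the least $T$ such that, in every dimension, some $T$-round algorithm returns an $\eps$-stationary point on every instance satisfying Assumptions~\ref{as:oracle}--\ref{as:phi} and \eqref{eq:delta}.
\end{definition}

\section{\alg: Federated Learning with Dyadic Gradient Tracking}

\alg\ alternates two operations. The server forms an estimate $v_r$ of $\nabla f(x_r)$, and then one client takes $K$ corrected proximal steps from $x_r$ to $x_{r+1}$. The parameters are positive integers $B$ and $K$, an epoch length $P=2^J$ with integer $J\ge0$, and a number $R$ of outer iterations that is a multiple of $P$. Set
\begin{equation}\label{eq:tau}
\begin{gathered}
\gamma:=\frac1{4L},\qquad q:=\max\{1,\lfloor Q/2\rfloor\},\qquad A:=168n,\\
\tau_j:=\left\lceil\frac{A\,2^{3(j-J)/2}+2^{j/2}B/q}{S}\right\rceil,\qquad b_j:=S\tau_j\qquad(0\le j\le J).
\end{gathered}
\end{equation}
Let $\bar g_i(x;b)$ denote the mean of $b$ fresh calls by client $i$ at $x$. In a \emph{poll}, a uniformly random set of $S$ clients is drawn independently of the past, and each member returns one vector computed from at most $2q$ calls. A poll takes one round if $Q\ge2$. If $Q=1$, the same clients are kept for two rounds.

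\textit{Server update.}
The server stores estimates $c_i$ of $\nabla h_i$. If $P$ divides $r$, it runs $\tau_J$ polls, in which client $i$ replies $y=\bar g_i(x_r;q)$. Summing over the $b_J$ pairs of client and reply, it sets
\begin{equation}\label{eq:anchor}
v_r=\frac1n\sum_{i=1}^nc_i+\frac1{b_J}\sum_{(i,y)}(y-c_i).
\end{equation}
Afterwards, for each client $i$ that replied, it replaces $c_i$ by that client's first reply minus $v_r$.

If $P$ does not divide $r$, let $j=j(r)<J$ be the largest integer such that $2^j$ divides $r$. The server runs $\tau_j$ polls, in which client $i$ replies $y=\bar g_i(x_r;q)-\bar g_i(x_{r-2^j};q)$, and sets
\begin{equation}\label{eq:tree}
v_r=v_{r-2^j}+\frac1{b_j}\sum_{(i,y)}y .
\end{equation}

\textit{Client update.}
In the next round, any one available client $i$ receives $(x_r,v_r)$ and sets $x_r^0=x_r$. If $K\ge2$, it first computes $g^0=\bar g_i(x_r;B)$. For $\ell=0,\dots,K-1$, it performs
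\begin{equation}\label{eq:local}
d_r^\ell=\begin{cases}v_r,&\ell=0,\\ v_r+\bar g_i(x_r^\ell;B)-g^0,&\ell\ge1,\end{cases}
\qquad z_r^{\ell+1}=x_r^\ell-\gamma d_r^\ell,\qquad x_r^{\ell+1}=\prox(z_r^{\ell+1}).
\end{equation}
It returns $x_{r+1}=x_r^K$. This uses no oracle call if $K=1$ and $KB$ calls otherwise.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE In $\lceil n/S\rceil$ rounds, collect $y_i=\bar g_i(x_0;q)$ from every client. Set $c_i=y_i-\frac1n\sum_{i'}y_{i'}$.
\FOR{$r=0,1,\dots,R-1$}
\IF{$P$ divides $r$}
\STATE Run $\tau_J$ polls, compute $v_r$ by \eqref{eq:anchor}, and update $c_i$ for the clients that replied.
\ELSE
\STATE Run $\tau_{j(r)}$ polls and compute $v_r$ by \eqref{eq:tree}.
\ENDIF
\STATE One client performs \eqref{eq:local} and returns $x_{r+1}$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=x_r^\ell$, for an independent uniform $(r,\ell)\in\{0,\dots,R-1\}\times[K]$.
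\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. The output index can be drawn in advance, and the run can stop when it is reached. Thus an active client receives at most two vectors and sends one. After the initial pass, and for $Q\ge2$, the method needs only independent uniform client sampling.

\subsection{Comparison with Existing Algorithms}

\textit{Comparison with FedNMap and SCAFFOLD.}
The correction in \eqref{eq:local} is that of SCAFFOLD \citep{karimireddy2020}. Letting a single client move follows \citet{murata2021} and \citet{patel2022}. In the analysis of FedNMap, the stepsizes of one round add up to $\cO(1/(L+\rho))$. Here they can add up to order $1/\delta$, if $Q$ is large enough.

\textit{Comparison with recursive estimators.}
SPIDER \citep{fang2018} adds one difference per iteration, so an estimate can carry $P-1$ noisy differences. In \eqref{eq:tree} it carries at most one per level. Nested reference points appear in \citet{zhou2018}. Binary trees were used to limit the accumulation of privacy noise by \citet{asi2021} and, for nonconvex problems, by \citet{arora2023}. Update \eqref{eq:anchor} is of SAGA type \citep{defazio2014}, and \citet{jiang2025} showed that such tables can benefit from similarity. Our contribution to the estimator is the allocation \eqref{eq:tau} and its analysis. The first summand in $\tau_j$ controls client sampling, and its total cost is concentrated at the top of the tree. The second controls oracle noise, and its total cost is concentrated at the bottom. The two costs therefore add, and no factor $J$ appears.

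\section{Convergence Results}

As in \citet{huang2026}, we measure stationarity by the normal map \citep{robinson1992}
\[
\Fnor(z):=\nabla f(\prox(z))+\gamma^{-1}(z-\prox(z)).
\]
The optimality condition of the proximal problem gives $\Fnor(z)\in\partial\psi(\prox(z))$, with no need for convexity.

\begin{theorem}\label{thm:ncvx}
Suppose that Assumptions~\ref{as:oracle}--\ref{as:phi} hold and that
\begin{equation}\label{eq:cond}
\delta KP\le2\sqrt n\,L,\qquad\text{and}\qquad K=1\ \text{ or }\ K\le\min\Big\{\frac QB,\frac L{2\delta}\Big\},
\end{equation}
where division by $\delta=0$ gives $+\infty$. Then \alg\ satisfies
\begin{equation}\label{eq:ncvx}
\frac1{KR}\sum_{r=0}^{R-1}\sum_{\ell=1}^{K}\E\norm{\Fnor(z_r^\ell)}^2\le\frac{72L(\psi(x_0)-\psi^*)}{KR}+\frac{2142\,\sigma^2}{B}.
\end{equation}
In particular, let $0<\eps^2\le L\Delta$ and choose
\begin{equation}\label{eq:params}
B=1+\Big\lfloor\frac{4284\sigma^2}{\eps^2}\Big\rfloor,\quad
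K=\max\Big\{1,\Big\lfloor\min\Big\{\frac QB,\frac L{2\delta}\Big\}\Big\rfloor\Big\},\quad
R_0=\Big\lceil\frac{144L\Delta}{K\eps^2}\Big\rceil .
\end{equation}
Let $P$ be the largest power of two not exceeding $\min\{R_0,2\sqrt nL/(\delta K)\}$, and let $R=P\lceil R_0/P\rceil$. Then the right-hand side of \eqref{eq:ncvx} is at most $\eps^2$, the output is $\eps$-stationary, and the method uses $\cO(\cT)$ rounds.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:ncvx}.
\end{proof}

\begin{remark}
For $S=n$, the bound $\cT$ is at most a constant multiple of \eqref{eq:fednmap}. If also $Q\ge(L/\delta)(1+\sigma^2/\eps^2)$, then $\cT=\cO(1+\delta\Delta/\eps^2)$. In contrast, the bounds for FedNMap and minibatch proximal SGD are at least $L\Delta/\eps^2$ for every $Q$.
\end{remark}

\begin{remark}
The gain under partial participation does not need similar clients. Take $\delta=2L$, $S\le\sqrt n$, $\sigma^2=\sqrt n\,Q\eps^2$, and $L\Delta/\eps^2\ge\sqrt n$. Then $\cT=\cO(\sqrt nL\Delta/(S\eps^2))$, which is smaller than the bound for SCAFFOLD-M by a factor of order $n^{1/6}$.
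\end{remark}

The next result shows that no term of $\cT$ can be improved.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c_1>0$ with the following property. For all $n\ge2$, $S\in[n]$, $Q\ge1$, $\sigma\ge0$, $\delta\in[0,2L]$, and $0<\eps^2\le c_0L\Delta$, we have $T^*\ge c_1\cT$. This holds even if only instances with $\varphi\equiv0$ are allowed. Consequently, $T^*=\Theta(\cT)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} locates the limit of linear speedup. Let $Q\le\sigma^2/\eps^2$. Then $T^*$ is of order $L\Delta\sigma^2/(SQ\eps^4)$ if and only if
\[
\frac{\sigma^2}{Q\eps^2}=\Omega\Big(S+\frac{\sqrt n\,\delta}{L}+\frac{n\eps^2}{L\Delta}\Big).
\]
For such $Q$, at least $\Omega(L\Delta/\eps^2)$ rounds are needed however many clients participate, even if they are identical.
\end{remark}

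Under the PL condition, we restart the method.

\begin{theorem}\label{thm:PL}
Suppose that Assumptions~\ref{as:oracle}--\ref{as:PL} hold and $0<\eps<\Delta$. Put $\Delta_k:=2^{-k}\Delta$ and $I:=\lceil\log_2(\Delta/\eps)\rceil$. For $k=0,\dots,I-1$, run \alg\ from the previous output (from $x_0$ if $k=0$), using the parameters of Theorem~\ref{thm:ncvx} with $(\Delta_k,\mu\Delta_k)$ in place of $(\Delta,\eps^2)$. The last output satisfies $\E[\psi(\hat x)]-\psi^*\le\eps$, and the total number of rounds is
\begin{equation}\label{eq:PL}
\cO\left(\Big[\frac nS+\Big(1+\frac{\sqrt n}S\Big)\frac\delta\mu+\frac L{Q\mu}\Big]\log\frac{2\Delta}\eps
+\frac L\mu\log\Big(1+\frac{\sigma^2}{Q\mu\eps}\Big)+\frac{L\sigma^2}{SQ\mu^2\eps}\right).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:PL}.
\end{proof}

\begin{remark}
The PL bound of \citet{huang2026} has leading term $(L+\rho)\sigma^2/(nQ\mu^2\eps)$ times logarithmic factors. It also has a term of order $\eps^{-1/2}$ that does not decrease with $n$ or $Q$. Bound \eqref{eq:PL} has no such term, and its leading term has neither $\rho$ nor a logarithm. We do not claim that \eqref{eq:PL} is optimal.
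\end{remark}

\section{Convergence Analysis}

\subsection{The Upper Bound}

We view the $KR$ local steps as one run of an inexact proximal gradient method and compare its errors with its total movement. Define
\[
\zeta_r:=v_r-\nabla f(x_r),\quad e_r^\ell:=d_r^\ell-\nabla f(x_r^\ell),\quad
W_r:=\sum_{\ell=0}^{K-1}\E\norm{x_r^{\ell+1}-x_r^\ell}^2,\quad W:=\sum_{r=0}^{R-1}W_r .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:path}
\E\norm{x_{r'}-x_r}^2\le(r'-r)K\,(W_r+\dots+W_{r'-1})\qquad(r<r').
\end{equation}
The first lemma is the standard one-step estimate for nonconvex regularizers, as in \citet{xu2019}. Assumptions~\ref{as:oracle}--\ref{as:phi} are in force throughout this subsection. All lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:descent}
For all $r$ and $0\le\ell<K$,
\begin{align}
\psi(x_r^{\ell+1})&\le\psi(x_r^\ell)-L\norm{x_r^{\ell+1}-x_r^\ell}^2+\frac1{2L}\norm{e_r^\ell}^2,\label{eq:descent}\\
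\norm{\Fnor(z_r^{\ell+1})}^2&\le30L^2\norm{x_r^{\ell+1}-x_r^\ell}^2+6\norm{e_r^\ell}^2.\label{eq:residual}
\end{align}
Moreover, all iterates, stored vectors, and errors have finite second moments.
\end{lemma}

We next bound the server's error, first at the beginnings of the epochs and then at all iterations.

\begin{lemma}\label{lem:anchor}
We have $\displaystyle P\sum_{k=0}^{R/P-1}\E\norm{\zeta_{kP}}^2\le\frac{4\delta^2P^2K}{A}W+\frac{11R\sigma^2}{B}$.
\end{lemma}

\begin{lemma}\label{lem:tree}
We have $\displaystyle\sum_{r=0}^{R-1}\E\norm{\zeta_r}^2\le\frac{7\delta^2P^2K}{A}W+\frac{15R\sigma^2}{B}$.
\end{lemma}

The noise term in Lemma~\ref{lem:tree} does not grow with $P$, which is what preserves linear speedup. Adding the client's drift gives the bound needed in \eqref{eq:descent}.

\begin{lemma}\label{lem:error}
Under \eqref{eq:cond}, $\displaystyle\sum_{r=0}^{R-1}\sum_{\ell=0}^{K-1}\E\norm{e_r^\ell}^2\le L^2W+\frac{51KR\sigma^2}{B}$.
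\end{lemma}

\subsection{The Lower Bound}

The gated chain, the radial map, and the quadratic term below are modeled on \citet{carmon2020}. Placing the noise on the last open link is due to \citet{arjevani2023}, and dividing a chain among clients is due to \citet{arjevani2015}. \citet{peng2026} also spread hidden information over all components of a finite sum. In our construction the number of pieces needed to open a link is deterministic. No client can advance faster by drawing lucky samples, and so no logarithm of $n$ is lost.

Fix positive integers $m$, $N$, and $D$. Split the coordinates of $\R^{mD}$ into $m$ groups of size $D$, with coordinate projections $\Pi_1,\dots,\Pi_m$. Let $u_1,\dots,u_N$ be independent and uniform on $\{\pm(mD)^{-1/2}\}^{mD}$. These are unit vectors. Their \emph{pieces} $\Pi_ku_j$ are independent and have norm $m^{-1/2}$. For $w=(w_1,\dots,w_N)\in(\R^{mD})^N$, put
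\[
\bar w_j:=\frac{w_j}{\sqrt{1+\norm{w_j}^2}},\qquad s_j=s_j(w):=\ip{u_j,\bar w_j},\qquad s_0:=1 .
\]
Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Define
\[
\Phi(w):=\frac{\norm w^2}{60}-\sum_{j=1}^N\Gamma(s_{j-1})(1+s_j),\qquad
G_{j,a}(w):=\Gamma(s_{j-1})\ip{a,\bar w_j}\quad(a\in\R^{mD}).
\]

\begin{lemma}\label{lem:hard}
There is a universal constant $C_0\ge1$ such that, for every value of $u_1,\dots,u_N$:
\begin{enumerate}
\item[(a)] $\Phi(0)-\inf\Phi\le2N$, and $\Phi$ is $C_0$-smooth.
\item[(b)] $\norm{\nabla G_{j,a}}\le C_0\norm a$, and $\sum_jG_{j,a_j}$ is $(C_0\max_j\norm{a_j})$-smooth.
\item[(c)] If $s_N(w)\le3/4$, then $\norm{\nabla\Phi(w)}\ge1/60$.
\end{enumerate}
\end{lemma}

Let $\iota(w):=\max\{j\in[N]:s_{j-1}>3/4\}$ be the last open link. We use two families of instances with average loss $\Phi$. In both, every oracle call has a \emph{label} $k\in[m]$.

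\textit{Family I: identical clients, noisy gradients.}
Every client has the loss $\Phi$. A call at $w$ draws $k$ uniformly and returns $\nabla\Phi(w)-\nabla G_{j,a}(w)$, where $j=\iota(w)$ and $a=m\Pi_ku_j-u_j$. The vector $a$ has mean zero and $\norm a^2=m-1$. Hence the oracle is unbiased, with variance at most $C_0^2(m-1)$.

\textit{Family II: different clients, exact gradients.}
Let $2\le m\le n$. Divide the clients into $m$ groups of sizes $n_k\ge\lfloor n/m\rfloor\ge n/(2m)$. A client $i$ in group $k$ always has label $k$, and its loss is
\[
\Phi_i:=\Phi-\sum_{j=1}^NG_{j,a_{j,k}},\qquad a_{j,k}:=\frac n{n_k}\Pi_ku_j-u_j .
\]
Since $\sum_kn_ka_{j,k}=0$, the losses average to $\Phi$. Since $\norm{a_{j,k}}\le3\sqrt m$, both $\Phi_i$ and $\Phi_i-\Phi$ are $4C_0\sqrt m$-smooth.

A \emph{schedule} is a map $\lambda:[T]\times[Q]\to[N-1]$ that is nondecreasing in the lexicographic order. It assigns the \emph{level} $\lambda(t,\ell)$ to the $\ell$th call of any client in round $t$. A schedule is \emph{admissible} if, in every execution and for every call, the predecessors at the same level have at most $m/2$ distinct labels.

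\begin{lemma}\label{lem:hide}
Consider either family, and suppose that an admissible schedule exists. If $D$ is large enough, then for every $T$-round algorithm there is a value of $u_1,\dots,u_N$ for which its output satisfies $\E\norm{\nabla\Phi(\hat w)}^2\ge1/7200$.
\end{lemma}

Theorem~\ref{thm:lower} follows by choosing schedules and rescaling.

\section{Conclusion}

The round complexity of nonconvex composite FL under bounded variance is $\Theta(\cT)$. In particular, a nonsmooth nonconvex regularizer with a computable proximal operator does not increase it. The results are theoretical, and we have not tested \alg\ numerically. The method uses bounds on the problem parameters and stores $n$ control vectors, and its constants are not optimized. The lower bound concerns gradient oracles in high dimension. We leave open the optimal complexity under the PL condition, and under a version of \eqref{eq:delta} that holds only on average over the clients.

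\appendix

\section{Proofs of Preliminary Results}\label{app:prelim}

We first record the variance of an average over polls.

\begin{lemma}\label{lem:poll}
Fix vectors $a_1,\dots,a_n$ with mean $\bar a$. In each of $\tau$ polls, let each member $i$ report $a_i$ plus noise. Given the sampled sets, let the noises be independent and centered, with second moments at most $V$. Then the mean $Y$ of the $S\tau$ reports satisfies $\E Y=\bar a$ and, for every vector $a$,
\[
\E\norm{Y-\bar a}^2\le\frac1{S\tau}\Big(\frac1n\sum_{i=1}^n\norm{a_i-a}^2+V\Big).
\]
\end{lemma}
\begin{proof}
Put $U:=\frac1n\sum_i\norm{a_i-\bar a}^2\le\frac1n\sum_i\norm{a_i-a}^2$, and list the members of each poll in random order. Each report has mean $\bar a$ and variance at most $U+V$. Two centered reports from different polls are uncorrelated. Two distinct centered reports from the same poll have expected inner product $-U/(n-1)\le0$. Expanding the square proves the claim.
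\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

Write $x,x^+,d,e$ for $x_r^\ell,x_r^{\ell+1},d_r^\ell,e_r^\ell$. Comparing $x^+$ with $x$ in the proximal problem, and using $1/(2\gamma)=2L$, gives
\[
\varphi(x^+)+\ip{d,x^+-x}+2L\norm{x^+-x}^2\le\varphi(x).
\]
We add $f(x^+)\le f(x)+\ip{\nabla f(x),x^+-x}+\frac L2\norm{x^+-x}^2$ and use
$-\ip{e,x^+-x}\le\frac1{2L}\norm e^2+\frac L2\norm{x^+-x}^2$. This proves \eqref{eq:descent}. Next,
\[
\Fnor(z_r^{\ell+1})=\nabla f(x^+)-\nabla f(x)-4L(x^+-x)-e
\]
has norm at most $5L\norm{x^+-x}+\norm e$. The inequality $(5a+b)^2\le30a^2+6b^2$ gives \eqref{eq:residual}.

Finiteness follows by induction over the steps. Each error and each stored vector is a finite combination, with bounded coefficients, of oracle noises and of gradients at iterates already computed. It is therefore square integrable if those iterates are. Summing \eqref{eq:descent} up to the current step and using $\psi\ge\psi^*$ shows that the next iterate is square integrable. \qed

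\subsection{Proof of Lemma~\ref{lem:anchor}}

Put $\sigma_q^2:=\sigma^2/q$. Let $H_k$ and $H_k^+$ be the values of $\frac1n\sum_i\E\norm{c_i-\nabla h_i(x_{kP})}^2$ just before and just after the update of the $c_i$ at iteration $kP$. Initially, $c_i-\nabla h_i(x_0)$ is the noise in $y_i$ minus the average of these noises. Hence $H_0\le\sigma_q^2$.

\textit{Step I: Bounding $\zeta_{kP}$.}
Condition on the history before the polls. Apply Lemma~\ref{lem:poll} with $a_i=\nabla f_i(x_{kP})-c_i$ and $a=\nabla f(x_{kP})$. By \eqref{eq:anchor},
\begin{equation}\label{eq:zetaH}
\E\norm{\zeta_{kP}}^2\le(H_k+\sigma_q^2)/b_J .
\end{equation}

\textit{Step II: Relating $H_k$ and $H_{k+1}$.}
Independently of the history, client $i$ misses all $\tau_J$ polls with probability $(1-S/n)^{\tau_J}\le e^{-b_J/n}\le1/8$. If it replies, the new value of $c_i-\nabla h_i(x_{kP})$ is the noise in its first reply minus $\zeta_{kP}$. Using \eqref{eq:zetaH} and $2/b_J\le1/8$, we get
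\[
H_k^+\le\frac18H_k+2\sigma_q^2+2\E\norm{\zeta_{kP}}^2\le\frac14H_k+\frac52\sigma_q^2 .
\]
The $c_i$ do not change within an epoch. Therefore \eqref{eq:delta} and \eqref{eq:path} give
\[
H_{k+1}\le2H_k^++2\delta^2\E\norm{x_{(k+1)P}-x_{kP}}^2
\le\frac12H_k+5\sigma_q^2+2\delta^2PK\sum_{r=kP}^{(k+1)P-1}W_r .
\]

\textit{Step III: Summation.}
Sum this over $0\le k\le R/P-2$ and add $H_0\le\sigma_q^2$. Rearranging yields
\[
\sum_{k=0}^{R/P-1}H_k\le\frac{10R\sigma_q^2}{P}+4\delta^2PKW .
\]
With \eqref{eq:zetaH}, this gives $P\sum_k\E\norm{\zeta_{kP}}^2\le(4\delta^2P^2KW+11R\sigma_q^2)/b_J$. The lemma follows because $b_J\ge\max\{A,B/q\}$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

\textit{Step I: One edge of the tree.}
Let $P\nmid r$ and $j=j(r)$. Condition on the history before the polls of iteration $r$. It determines $x_r$, $x_{r-2^j}$, and $\zeta_{r-2^j}$. Apply Lemma~\ref{lem:poll} with $a_i=\nabla f_i(x_r)-\nabla f_i(x_{r-2^j})$, $a=\bar a$, and $V=2\sigma^2/q$. The increment $\zeta_r-\zeta_{r-2^j}$ has conditional mean zero, so by \eqref{eq:delta},
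\begin{equation}\label{eq:edge}
\E\norm{\zeta_r}^2\le\E\norm{\zeta_{r-2^j}}^2+V_r,\qquad
V_r:=\frac{\delta^2\E\norm{x_r-x_{r-2^j}}^2+2\sigma^2/q}{b_j}.
\end{equation}

\textit{Step II: Counting descendants.}
The map $r\mapsto r-2^{j(r)}$ deletes the lowest nonzero binary digit of $r$. Iterate \eqref{eq:edge} from an index $r'$ until a multiple of $P$ is reached. The term $V_r$ occurs exactly when $r\le r'<r+2^{j(r)}$. Hence
\begin{equation}\label{eq:count}
\sum_{r=0}^{R-1}\E\norm{\zeta_r}^2\le P\sum_{k=0}^{R/P-1}\E\norm{\zeta_{kP}}^2+\sum_{j=0}^{J-1}2^j\sum_{r:\,j(r)=j}V_r .
\end{equation}

\textit{Step III: Summing over levels.}
For fixed $j<J$, there are $R/2^{j+1}$ indices $r$ with $j(r)=j$, and their intervals $[r-2^j,r)$ are disjoint. By \eqref{eq:path},
\[
2^j\sum_{r:\,j(r)=j}V_r\le\frac{4^j\delta^2K}{b_j}W+\frac{R\sigma^2}{qb_j}.
\]
The two summands in \eqref{eq:tau} give, respectively,
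\[
\sum_{j<J}\frac{4^j}{b_j}\le\frac{P^2}A\sum_{j<J}2^{(j-J)/2}\le\frac{3P^2}A,\qquad
\sum_{j<J}\frac1{qb_j}\le\frac1B\sum_{j\ge0}2^{-j/2}\le\frac4B .
\]
Inserting these bounds and Lemma~\ref{lem:anchor} into \eqref{eq:count} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

We have $e_r^0=\zeta_r$. For $\ell\ge1$, let $\xi^\ell$ and $\xi^0$ be the noises in $\bar g_i(x_r^\ell;B)$ and $g^0$. Then
\[
e_r^\ell=\zeta_r+\big[\nabla h_i(x_r^\ell)-\nabla h_i(x_r)\big]+(\xi^\ell-\xi^0).
\]
The noise $\xi^\ell$ is centered given the earlier history, which includes $\xi^0$. Thus $\E\norm{\xi^\ell-\xi^0}^2\le2\sigma^2/B$. Also, $\E\norm{x_r^\ell-x_r}^2\le\ell W_r$. It follows that
\[
\sum_{r,\ell}\E\norm{e_r^\ell}^2\le3K\sum_r\E\norm{\zeta_r}^2+\frac32\delta^2K(K-1)W+\frac{6KR\sigma^2}B .
\]
Apply Lemma~\ref{lem:tree}. The coefficient of $KR\sigma^2/B$ becomes $51$. By \eqref{eq:cond}, the coefficient of $W$ is at most
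\[
\frac{21(\delta KP)^2}{168n}+\frac32\delta^2K(K-1)\le\frac{L^2}2+\frac{3L^2}8\le L^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

\textit{Step I: Parts (a) and (b).}
The gap bound follows from $\Phi(0)\le0$ and $\Phi\ge-2N$. For $v\in\R^{mD}$, write $\omega=(1+\norm v^2)^{-1/2}$ and $\bar v=\omega v$, so that $\norm{\bar v}^2=1-\omega^2$. For $\norm a\le1$, the function $\phi(v)=\ip{a,\bar v}$ satisfies
\[
\nabla\phi=\omega(I-\bar v\bar v^\top)a,\qquad
\nabla^2\phi=\omega^2\big(3\phi\,\bar v\bar v^\top-a\bar v^\top-\bar va^\top-\phi I\big).
\]
So $|\phi|\le1$ and $\norm{\nabla\phi}\le1$, and $\nabla^2\phi$ has operator norm at most $6$. The functions $\Gamma,\Gamma',\Gamma''$ are bounded. Hence $\Gamma(s_{j-1})$ and $G_{j,a}$, for $\norm a\le1$, have gradients and Hessians bounded by a universal constant $C$.

Each of these functions depends only on blocks $j-1$ and $j$. A sum of one such function for each $j$ involves every block at most twice, so its Hessian has norm at most $2C$. Finally, $G_{j,a}$ is linear in $a$, and $\Phi=\norm w^2/60-\sum_j\Gamma(s_{j-1})-\sum_jG_{j,u_j}$. Thus $C_0=4C+1$ suffices.

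\textit{Step II: Part (c).}
Let $j\ge1$ be the least index with $s_j<4/5$. Then $\Gamma(s_{j-1})=1$. Write $v=w_j$, $u=u_j$, and $s=s_j$. Block $j$ of $\nabla\Phi(w)$ is
\[
g=\frac v{30}-\beta\omega(u-s\bar v),
\]
where $\beta=1+\Gamma'(s_j)(1+s_{j+1})$ if $j<N$, and $\beta=1$ if $j=N$. In both cases $\beta\ge1$.

If $\norm v\le2$, then $1-s^2\ge\omega^2\ge1/5$. Therefore
\[
\norm g\ge-\ip{g,u}\ge\omega(1-s^2)-\frac1{15}\ge5^{-3/2}-\frac1{15}>\frac1{60}.
\]
If $\norm v>2$, then $\omega^2<1/5$, and we test $g$ against $\bar v-u/2$. We have
\[
\ip{u-s\bar v,\ \bar v-u/2}=s\omega^2-\frac{1-s^2}2\le0 .
\]
This is clear for $s\le0$, and for $0<s<4/5$ the expression is below $4/25-9/50<0$. Moreover, $\ip{v,\bar v-u/2}=(1-\omega^2-s/2)/\omega\ge2/\sqrt5$ and $\norm{\bar v-u/2}\le3/2$. Hence $\norm g\ge\frac1{30}\cdot\frac2{\sqrt5}\cdot\frac23>\frac1{60}$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

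\textit{Step I: A truncated oracle.}
For $j\in[N]$ and a label $k$, let $O_{j,k}(w)$ be the gradient of
\[
\frac{\norm w^2}{60}-\sum_{l=1}^{j}\Gamma(s_{l-1})\big(1+\ip{a_l,\bar w_l}\big).
\]
In Family~I, take $a_l=u_l$ for $l<j$ and $a_j=m\Pi_ku_j$. In Family~II, take $a_l=(n/n_k)\Pi_ku_l$ for all $l$. For $l>\iota(w)$, both $\Gamma$ and $\Gamma'$ vanish at $s_{l-1}$. The true reply to a call at $w$ with label $k$ is therefore $O_{\iota(w),k}(w)$.

For a call at level $\lambda$, define the \emph{truncated reply} to be $O_{j,k}(w)$ with $j=\max\{l\in[\lambda]:s_{l-1}>3/4\}$. It has two properties.
\begin{enumerate}
\item[(i)] It is a function of $w$, $k$, $u_1,\dots,u_{\lambda-1}$, and the single piece $\Pi_ku_\lambda$.
\item[(ii)] It equals the true reply if $s_l(w)\le3/4$ for all $l\ge\lambda$.
\end{enumerate}

\textit{Step II: One call of the truncated run.}
Index the possible calls by round, client, and position within the round. In Family~I, draw the labels of all possible calls in advance. Condition on these labels and on the seed, and run the algorithm with truncated replies.

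Fix a possible call, of level $\lambda$, and condition also on $u_1,\dots,u_{\lambda-1}$. Replay its predecessors in order. The predecessor relation is transitive, so no other replies are needed for this. Every predecessor has level at most $\lambda$. By (i), those at lower levels need no further information. Each predecessor at level $\lambda$ reads one piece of $u_\lambda$, whose index is determined by what has already been read.

The pieces are independent. By induction on the reads, conditionally on everything read, the unread pieces of $u_\lambda$ and the vectors $u_{\lambda+1},\dots,u_N$ still consist of independent uniform signs. The information read determines whether the call is made and, if so, its query $w$.

Suppose that the call is made. By admissibility, at most $m/2$ pieces of $u_\lambda$ have been read. Their sum has norm at most $1/\sqrt2$, so they contribute at most $1/\sqrt2<3/4-1/25$ to $s_\lambda(w)$. The remaining contribution is a sum of independent signs whose squared coefficients add up to at most $1/(mD)$. The same is true of $s_l(w)$ for each $l>\lambda$. Hoeffding's inequality gives
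\begin{equation}\label{eq:hoeffding}
\mathbb P\big(\text{the call is made and }s_l(w)>3/4\big)\le e^{-mD/1250}\qquad(\lambda\le l\le N).
\end{equation}
All levels are below $N$, so the output $\hat w$ of the truncated run is independent of $u_N$. The same bound therefore holds for the event $s_N(\hat w)>3/4$.

\textit{Step III: Returning to the true run.}
Choose $D$ so that $(nTQN+1)e^{-mD/1250}\le1/2$. With probability at least $1/2$, none of the above events occurs. In that case, (ii) and induction over the calls show that the true run coincides with the truncated run. Its output then satisfies $s_N(\hat w)\le3/4$. By Lemma~\ref{lem:hard}(c), the expectation of $\norm{\nabla\Phi(\hat w)}^2$ over all randomness is at least $1/7200$. This bound must hold for at least one fixed value of $u_1,\dots,u_N$. \qed

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:ncvx}}\label{app:ncvx}

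\textit{Step I: Stationarity.}
Put $\Delta_\psi:=\psi(x_0)-\psi^*$ and $Z:=51KR\sigma^2/B$. Sum \eqref{eq:descent} over all steps and apply Lemma~\ref{lem:error}. This gives $LW\le\Delta_\psi+(L^2W+Z)/(2L)$. Since $W$ is finite, $L^2W\le2L\Delta_\psi+Z$. By \eqref{eq:residual} and Lemma~\ref{lem:error},
\[
\sum_{r=0}^{R-1}\sum_{\ell=1}^K\E\norm{\Fnor(z_r^\ell)}^2\le36L^2W+6Z\le72L\Delta_\psi+42Z .
\]
This is \eqref{eq:ncvx}.

For the choice \eqref{eq:params}, we have $\delta K\le2L$. Hence $P$ is well defined and \eqref{eq:cond} holds. Also, $R_0\le R\le2R_0$. Each term on the right of \eqref{eq:ncvx} is then at most $\eps^2/2$. Since $\Fnor(z_r^\ell)\in\partial\psi(x_r^\ell)$, the output is $\eps$-stationary.

\textit{Step II: Counting rounds.}
The number of polls in an epoch is
\[
\tau_J+\sum_{j<J}2^{J-j-1}\tau_j
\le\sum_{j=0}^J\Big(2^{J-j}+\frac AS2^{(j-J)/2}+\frac{PB}{qS}2^{-j/2}\Big)
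\le2P+\frac{4A}S+\frac{4PB}{qS}.
\]
A poll takes at most two rounds. By \eqref{eq:cond}, a client update takes one. Since $q\ge Q/3$, the total number of rounds is at most
\begin{equation}\label{eq:rounds}
\Big\lceil\frac nS\Big\rceil+5R+\frac{8A}{S}\cdot\frac RP+\frac{24RB}{SQ}.
\end{equation}

\textit{Step III: Substituting the parameters.}
We have $1/K\le2\min\{1,B/Q\}+4\delta/L$ and $B=\cO(1+\sigma^2/\eps^2)$. Therefore
\[
R\le2+\frac{288L\Delta}{K\eps^2}
=\cO\Big(1+\frac{\delta\Delta}{\eps^2}+\frac{L\Delta}{\eps^2}\min\Big\{1,\frac{\eps^2+\sigma^2}{Q\eps^2}\Big\}\Big)=\cO(\cT).
\]
Next, $P>\frac12\min\{R_0,2\sqrt nL/(\delta K)\}$ and $\delta KR_0\le144\delta L\Delta/\eps^2+2L$. It follows that
\[
\frac RP\le4\max\Big\{1,\frac{\delta KR_0}{2\sqrt nL}\Big\}\le4+\frac{288\,\delta\Delta}{\sqrt n\,\eps^2}.
\]
The third term of \eqref{eq:rounds} is thus $\cO(n/S+\sqrt n\,\delta\Delta/(S\eps^2))$.

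If $B\le Q$, the last term of \eqref{eq:rounds} is at most $24R$. If $B>Q$, then $B\ge2$, which implies $B=\cO(\sigma^2/\eps^2)$. Moreover, $R=\cO(L\Delta/\eps^2)$ because $\eps^2\le L\Delta$. The last term is then $\cO(L\Delta\sigma^2/(SQ\eps^4))$. Hence \eqref{eq:rounds} is $\cO(\cT)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\varphi\equiv0$, $x_0=0$, $\theta:=100\eps$, and $c_0:=1/(4\cdot10^4C_0)$. Then $L\Delta\ge4C_0\theta^2$. Given losses $\Phi_i$ and a number $\Lambda>0$, set
\[
f_i(x):=\frac{\theta^2}\Lambda\,\Phi_i\Big(\frac{\Lambda x}\theta\Big),
\]
and rescale the oracle accordingly. This multiplies gradients by $\theta$, variances by $\theta^2$, smoothness constants by $\Lambda$, and the initial gap by $\theta^2/\Lambda$.

For Families I and II, take $N:=\lfloor\Lambda\Delta/(2\theta^2)\rfloor$, so that the initial gap is at most $\Delta$. If $N\ge2$, then
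\begin{equation}\label{eq:N}
N-1\ge\frac{\Lambda\Delta}{6\theta^2}.
\end{equation}
Since $\theta^2/7200>\eps^2$, Lemma~\ref{lem:hide} shows that $T^*>T$ whenever the rescaled family satisfies the assumptions and has an admissible schedule for $T$ rounds.

\textit{Step I: The term $n/S$.}
Take $m=n$, one random sign vector $u\in\{\pm(nD)^{-1/2}\}^{nD}$, and
\[
\Phi_i(w)=\tfrac12\norm w^2-n\ip{\Pi_iu,w},\qquad\Lambda=L .
\]
The rescaled losses are $L$-smooth, their differences are linear, and the initial gap is $\theta^2/(2L)\le\Delta$. The oracle is exact, and the replies of client $i$ depend on $u$ only through $\Pi_iu$.

If $T\le n/(2S)$, the whole run reads at most $n/2$ pieces of $u$. The argument for \eqref{eq:hoeffding} shows that, for large $D$, we have $\ip{u,\hat w}\le\frac34\norm{\hat w}$ with probability at least $1/2$. On this event the average gradient $\hat w-u$ satisfies
\[
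\norm{\hat w-u}^2\ge\norm{\hat w}^2-\tfrac32\norm{\hat w}+1\ge\tfrac7{16}.
\]
For some fixed $u$, we thus have $\E\norm{\nabla f(\hat x)}^2\ge7\theta^2/32>\eps^2$. Hence
\begin{equation}\label{eq:lb1}
T^*>\frac n{2S}.
\end{equation}

\textit{Step II: Two schedules.}
Suppose first that each client has at most $\kappa\le m/2$ distinct labels in a round. Put $\nu=\max\{1,\lfloor m/(2S\kappa)\rfloor\}$ and $\lambda(t,\ell)=\lceil t/\nu\rceil$. If $\nu=1$, the predecessors of a call at the same level belong to the same client and round, so they have at most $\kappa$ labels. If $\nu>1$, they have at most $\nu S\kappa\le m/2$ labels. The levels lie in $[N-1]$ when $T\le\nu(N-1)$. So an admissible schedule exists whenever
\begin{equation}\label{eq:schedA}
T\le(N-1)\max\Big\{1,\frac m{4S\kappa}\Big\}.
\end{equation}

Suppose instead that $Q>m/2$. Put $\nu=\lfloor m/2\rfloor+1$ and $\lambda(t,\ell)=(t-1)\lceil Q/\nu\rceil+\lceil\ell/\nu\rceil$. A call has at most $\nu-1\le m/2$ predecessors at its level. Since $\lceil Q/\nu\rceil\le2Q/m+1\le4Q/m$, an admissible schedule exists whenever
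\begin{equation}\label{eq:schedB}
T\le(N-1)\frac m{4Q}.
\end{equation}

\textit{Step III: The terms containing $L$.}
Use Family~I with $\Lambda=L/C_0$ and $m=1+\lfloor\sigma^2/(C_0\theta)^2\rfloor$. The losses are identical and $L$-smooth. The variance is at most $\theta^2C_0^2(m-1)\le\sigma^2$, and $N\ge2$ by the choice of $c_0$. Apply \eqref{eq:schedA} with $\kappa=Q$ if $Q\le m/2$, and \eqref{eq:schedB} otherwise. In both cases,
\[
T^*>\frac{N-1}4\max\Big\{\min\Big\{1,\frac mQ\Big\},\ \frac m{SQ}\Big\}.
\]
By \eqref{eq:N} and $m=\Omega(1+\sigma^2/\eps^2)$, this gives
\begin{equation}\label{eq:lb2}
T^*=\Omega\Big(\frac{L\Delta}{\eps^2}\min\Big\{1,\frac{\eps^2+\sigma^2}{Q\eps^2}\Big\}+\frac{L\Delta\sigma^2}{SQ\eps^4}\Big).
\end{equation}

\textit{Step IV: The terms containing $\delta$.}
Let $\delta>0$ and $2\le m\le n$. We claim that
\begin{equation}\label{eq:lb3}
T^*=\Omega\Big(\frac{\delta\Delta}{\sqrt m\,\eps^2}\max\Big\{1,\frac mS\Big\}\Big).
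\end{equation}
Set $\Lambda=\delta/(8C_0\sqrt m)$. If $N\ge2$, use Family~II. Both $f_i$ and $f_i-f$ are $(\delta/2)$-smooth, and $\delta/2\le L$, so the assumptions hold. Then \eqref{eq:schedA} with $\kappa=1$ and \eqref{eq:N} give \eqref{eq:lb3}. If $N<2$, then $\delta\Delta/(\sqrt m\,\eps^2)=\cO(1)$. Since $\max\{1,m/S\}\le n/S$, the claim follows from \eqref{eq:lb1}.

Taking $m=2$ and $m=n$ in \eqref{eq:lb3} gives the terms $\delta\Delta/\eps^2$ and $\sqrt n\,\delta\Delta/(S\eps^2)$. Together with \eqref{eq:lb1} and \eqref{eq:lb2}, this proves $T^*\ge c_1\cT$. Finally, \alg\ fits Definition~\ref{def:alg} and $c_0\le1$, so Theorem~\ref{thm:ncvx} gives $T^*=\cO(\cT)$. \qed

\subsection{Proof of Theorem~\ref{thm:PL}}\label{app:PL}

Let $\hat x_k$ be the starting point of stage $k$, and let $\hat x_I$ be the last output. We show by induction that $\E[\psi(\hat x_k)]-\psi^*\le\Delta_k$. This holds for $k=0$.

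The parameters of stage $k$ are deterministic, and $\mu\Delta_k\le L\Delta_k$. Apply \eqref{eq:ncvx} conditionally on $\hat x_k$. Its right-hand side is affine in the initial gap, so taking expectations gives $\E[\dist(0,\partial\psi(\hat x_{k+1}))^2]\le\mu\Delta_k$. By Assumption~\ref{as:PL}, $\E[\psi(\hat x_{k+1})]-\psi^*\le\Delta_k/2$. This completes the induction, and $\Delta_I\le\eps$.

By Theorem~\ref{thm:ncvx}, stage $k$ takes
\[
\cO\Big(\frac nS+\Big(1+\frac{\sqrt n}S\Big)\frac\delta\mu+\frac L{Q\mu}
+\frac L\mu\min\Big\{1,\frac{\sigma^2}{Q\mu\Delta_k}\Big\}+\frac{L\sigma^2}{SQ\mu^2\Delta_k}\Big)
\]
rounds. For $k<I$, we have $\Delta_k>2^{I-1-k}\eps$. With $a:=\sigma^2/(Q\mu\eps)$, it follows that
\[
\sum_{k<I}\frac1{\Delta_k}\le\frac2\eps,\qquad
\sum_{k<I}\min\Big\{1,\frac{\sigma^2}{Q\mu\Delta_k}\Big\}\le\sum_{l\ge0}\min\{1,2^{-l}a\}=\cO(\log(1+a)).
\]
Summing over the $I\le\log_2(2\Delta/\eps)$ stages gives \eqref{eq:PL}. \qed

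\begin{thebibliography}{99}

\bibitem[Arjevani and Shamir(2015)]{arjevani2015}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Arora et~al.(2023)]{arora2023}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.

\bibitem[Asi et~al.(2021)]{asi2021}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

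\bibitem[Cheng et~al.(2024)]{cheng2024}
Z.~Cheng, X.~Huang, P.~Wu, and K.~Yuan. Momentum benefits non-iid federated learning simply and provably. In \emph{ICLR}, 2024.

\bibitem[Dai et~al.(2026)]{dai2026}
S.~Dai, J.~Pan, and M.~Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

\bibitem[Defazio et~al.(2014)]{defazio2014}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NeurIPS}, 2014.

\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem[Ghadimi et~al.(2016)]{ghadimi2016}
S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Mathematical Programming}, 155:267--305, 2016.

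\bibitem[Huang et~al.(2026)]{huang2026}
K.~Huang, S.~Pu, and K.~H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.

\bibitem[Jiang et~al.(2024)]{jiang2024}
X.~Jiang, A.~Rodomanov, and S.~U. Stich. Federated optimization with doubly regularized drift correction. In \emph{ICML}, 2024.

\bibitem[Jiang et~al.(2025)]{jiang2025}
X.~Jiang, A.~Rodomanov, and S.~U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

\bibitem[Karimireddy et~al.(2020)]{karimireddy2020}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem[Murata and Suzuki(2021)]{murata2021}
T.~Murata and T.~Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. In \emph{ICML}, 2021.

\bibitem[Patel et~al.(2022)]{patel2022}
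K.~K. Patel, L.~Wang, B.~Woodworth, B.~Bullins, and N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. In \emph{NeurIPS}, 2022.

\bibitem[Peng et~al.(2026)]{peng2026}
Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem[Robinson(1992)]{robinson1992}
S.~M. Robinson. Normal maps induced by linear transformations. \emph{Mathematics of Operations Research}, 17(3):691--714, 1992.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan2026}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

\bibitem[Wang(2026)]{wang2026}
R.~Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

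\bibitem[Woodworth(2021)]{woodworth2021}
B.~Woodworth. \emph{The Minimax Complexity of Distributed Optimization}. PhD thesis, arXiv:2109.00534, 2021.

\bibitem[Xu et~al.(2019)]{xu2019}
Y.~Xu, R.~Jin, and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In \emph{NeurIPS}, 2019.

\bibitem[Yuan et~al.(2021)]{yuan2021}
H.~Yuan, M.~Zaheer, and S.~Reddi. Federated composite optimization. In \emph{ICML}, 2021.

\bibitem[Zhou et~al.(2018)]{zhou2018}
D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\end{document}
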